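# Nonnegative conditional correlation equals total positivity of order two

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that a random vector in $\mathbb R^n$ is affiliated, that is, multivariate totally positive of order two in the measure-theoretic sense, if and only if its Pearson correlation matrix has no negative entry after conditioning on any bounded box of positive probability. Nothing is assumed about densities, moments or the support. We also determine exactly what small boxes detect. The correlations are nonnegative on all boxes with sides shorter than $\varepsilon$ if and only if the law is affiliated on each $\varepsilon$-chain component of its support. When the support is connected, it is enough to check the boxes in some neighbourhood of each of its points. The case of zero correlations contains the bounded-box characterizations of independence of Jaworski, Jelito and Pitera and of Tarłowski, and shows that local uncorrelation implies independence on every connected support. Half-lines, which suffice for independence under moment assumptions, do not suffice for affiliation.

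## 1 Introduction

Nonnegative correlation is one of the weakest forms of positive dependence, and multivariate total positivity of order two (MTP$_2$) is one of the strongest. A density $f$ on $\mathbb R^n$ is MTP$_2$ if
$$f(x)f(y)\le f(x\wedge y)f(x\vee y),\tag{1}$$
where $\wedge$ and $\vee$ are the coordinatewise minimum and maximum. This is the hypothesis of the FKG inequality [6, 12] and an important constraint in graphical models [5]. Its version for arbitrary laws, called affiliation, is a basic assumption of auction theory [14]. Ordinary correlations say little about it: even a Gaussian vector with positive correlations may violate (1).

Conditioning makes Pearson's coefficient much more informative. Jaworski, Jelito and Pitera [10] proved that the coordinates of $X=(X_1,\dots,X_n)$ are independent when their correlations vanish on every box, assuming full support and a continuous copula density. Tarłowski [17] removed these assumptions. He also asked when small boxes suffice, and proved that they do for two variables whose joint support is a product of intervals. These results describe the laws whose conditional correlations vanish. Here we describe the laws which satisfy
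$$E[X_iX_j\mid X\in A]\ \ge\ E[X_i\mid X\in A]\cdot E[X_j\mid X\in A],\qquad i\ne j,\tag{2}$$
for the bounded boxes $A$ of positive probability.

Theorem 5 states that (2) holds for all such boxes if and only if $X$ is affiliated, whatever the law of $X$. Thus (2), which involves only linear functions of two coordinates, implies the FKG inequality for all bounded increasing functions on all Borel sublattices of positive probability. Conversely, every failure of affiliation appears as a negative Pearson correlation in some box. Theorem 6 solves the local problem, again for all laws: (2) holds on the boxes with sides shorter than $\varepsilon$ if and only if the support breaks into pieces, at mutual distance at least $\varepsilon$, on each of which the law is affiliated. Theorem 7 shows that on a connected support the size of the boxes may vary from point to point. Applying these theorems to reflections of $X$, we obtain a complete description of locally uncorrelated laws in every dimension (Corollary 8).

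Regular cases of Theorem 5 follow from classical facts. For a smooth positive density, the rescaled correlation on a shrinking rectangle tends to the mixed derivative of $\log f$ [8, 11]. For a positive density it is enough to check (1) in pairs of variables [12]. Neither step is available in general. There may be no density to differentiate, and the pairwise criterion fails in the presence of zeros [13]. Fallat et al. [5] recover that criterion for coordinatewise connected supports, a condition which we do not need. Descriptions of affiliation for general laws are given in [3, 14], and related properties of conditional distributions are studied in [7]. These use lattice inequalities or whole families of increasing functions. We know of no earlier characterization of affiliation for arbitrary laws by linear correlations, or of a local criterion that assumes only a connected support.

From [17] we take the plan of freezing one interval, solving a one-dimensional problem, and then exchanging the variables. The uniqueness theorem for truncated means used there gives no information about inequalities. We replace it by a convexity argument modelled on the converse of the Hermite–Hadamard inequality; for earlier links between truncated means and the likelihood ratio order, see [16]. This leads to pairwise inequalities for intervals, of the type considered by Block, Savits and Shaked [2]. Two further arguments pass from pairs of coordinates to all coordinates, and from small boxes to large ones, without a positivity assumption. The second is a lattice analogue of the Tietze–Nakajima theorem on locally convex sets. The final passage from cells to sets is the standard use of the four functions theorem [1], compare [3].

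Section 2 fixes the notation and Section 3 contains four lemmas. The theorems are proved in Section 4. Section 5 gives a comparison theorem, a test of affiliation, and examples showing the limits of the results.

## 2 Preliminaries

Let $X$ be a random vector in $\mathbb R^n$, $n\ge2$, with law $\mu$ and support $S$. We use the maximum norm $\|\cdot\|$ and the coordinatewise order. For intervals, $I<I'$ means that every point of $I$ is smaller than every point of $I'$.

A *box* is a product of bounded intervals, which may be open, closed, half-open or degenerate. If $\mu(A)>0$, then $\operatorname{cov}_A$ denotes covariance under $\mathbb P[\,\cdot\mid X\in A]$. The conditional correlation has the sign of this covariance, and is taken to be $0$ if one of the variances vanishes. Put
$$c_{ij}(A)=\mu(A)\int_Ax_ix_j\,d\mu-\int_Ax_i\,d\mu\int_Ax_j\,d\mu .$$
This is $\mu(A)^2\operatorname{cov}_A(X_i,X_j)$ when $\mu(A)>0$, and $0$ otherwise. We call $A$ *nonnegative* if $c_{ij}(A)\ge0$ for all $i\neq j$. By dominated convergence, the conditions in our theorems are unchanged if only compact boxes with nonempty interior are used, as in [17].

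For $K,L\subset\mathbb R^n$ let $K\wedge L=\{x\wedge y:x\in K,\ y\in L\}$, and define $K\vee L$ likewise. A *sublattice* is a set closed under $\wedge$ and $\vee$. Every box is a sublattice. Following [14], we call $X$, or $\mu$, *affiliated* if
$$\operatorname{cov}\big(\varphi(X),\psi(X)\mid X\in\Lambda\big)\ge0$$
for all bounded nondecreasing Borel functions $\varphi,\psi$ and all Borel sublattices $\Lambda$ with $\mu(\Lambda)>0$. For a law with a Lebesgue density, this is equivalent to (1) holding almost everywhere [14].

Let $\varepsilon\in(0,\infty]$. Two points of $S$ belong to the same *$\varepsilon$-component* if they are joined by a finite sequence in $S$ with steps of length less than $\varepsilon$. Different $\varepsilon$-components are at distance at least $\varepsilon$. Hence each component $C$ is closed, has positive mass, and is the support of $\mu_C=\mu(\,\cdot\mid C)$. There is only one component if $\varepsilon=\infty$ or if $S$ is connected.

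We use two classical theorems.

**Four functions theorem** [1]. Let $f_1,\dots,f_4$ be nonnegative functions on a finite distributive lattice, with $f_1(x)f_2(y)\le f_3(x\wedge y)f_4(x\vee y)$ for all $x,y$. Then $f_1(K)f_2(L)\le f_3(K\wedge L)f_4(K\vee L)$ for all subsets $K,L$, where $f(K)=\sum_{x\in K}f(x)$.

**Cut wire theorem** [15, Theorem 5.2]. Let $F,G$ be closed subsets of a compact metric space, and suppose that no connected subset meets both. Then the space is the union of two disjoint closed sets, one containing $F$ and the other containing $G$.

## 3 Auxiliary results

The first lemma is a converse of Chebyshev's covariance inequality. It requires no regularity of the law or of the regression function.

**Lemma 1.** *Let $Z$ be a bounded random variable and let $\eta$ be integrable. Suppose that $\operatorname{cov}(Z,\eta\mid Z\in I)\ge0$ for every interval $I$ with $\mathbb P[Z\in I]>0$. Then*
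$$E[\eta\mid Z\in I]\le E[\eta\mid Z\in I']$$
*for all intervals $I<I'$ of positive probability.*

*Proof.* Let $q\colon(0,1)\to\mathbb R$ be the quantile function of $Z$, let $g(z)=E[\eta\mid Z=z]$, and put
$$G(u)=\int_0^u g(q(v))\,dv,\qquad u\in[0,1].$$
For an interval $I$ of positive probability, the set $\{v:q(v)\in I\}$ is an interval, and $E[\eta\mid Z\in I]$ is the slope of the chord of $G$ over it. It is therefore enough to prove that $G$ is convex.

Suppose that it is not. Since $G$ is continuous, there are $s<t$ and an affine function $\ell$ such that $G=\ell$ at $s$ and $t$, and $G>\ell$ on $(s,t)$. The points $s,t$ may cut through atoms of $Z$, so we first move them.

Call a maximal open interval on which $q$ is constant a *flat*. The function $G$ is affine on the closure of each flat. If $s$ lies in a flat, let $s'$ be its left endpoint, and otherwise let $s'=s$. In the first case $G-\ell$ is affine on the flat, vanishes at $s$, and is positive immediately to the right of $s$. So $G(s')\le\ell(s')$ in both cases. Define $t'\ge t$ symmetrically, so that $G(t')\le\ell(t')$.

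Let $\ell'$ be the chord of $G$ over $[s',t']$, and let $H=G-\ell'$. Since $\ell'\le\ell$ on $[s',t']$, we have $H\geq 0$ on $[s,t]$ and $H>0$ on $(s,t)$. On $[s',s]$ and $[t,t']$ the function $H$ is affine, and $H(s')=H(t')=0$. Hence $H\ge0$ on all of $[s',t']$.

Let $I$ be the convex hull of $q((s',t'))$. Neither $s'$ nor $t'$ lies in a flat, so $\{v:q(v)\in I\}$ differs from $(s',t')$ at most by its endpoints. The slope of $\ell'$ is thus $E[\eta\mid Z\in I]$. Integration by parts gives
$$(t'-s')\operatorname{cov}(Z,\eta\mid Z\in I)=\int_{s'}^{t'}q(v)H'(v)\,dv=-\int_{(s',t')}H\,dq .$$
The function $G$ is not affine on $(s,t)$, so $q$ is not constant there, and the measure $dq$ gives positive mass to $(s,t)$. The right-hand side is therefore negative, a contradiction. ∎

Two applications of Lemma 1 settle the case of one pair of variables.

**Lemma 2.** *Let $(Y,Z)$ be a bounded random vector with law $m$, for which every rectangle is nonnegative. Then, for all intervals $I<I'$ and $J<J'$,*
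$$m(I\times J')\,m(I'\times J)\le m(I\times J)\,m(I'\times J').\tag{3}$$

*Proof.* We may assume that the left-hand side is positive. Let $D$ be an interval with $\mathbb P[Z\in D]>0$. Under $\mathbb P[\,\cdot\mid Z\in D]$, apply Lemma 1 with conditioning variable $Y$ and with $\eta=Z$. It gives
$$E[Z\mid Y\in I,\ Z\in D]\le E[Z\mid Y\in I',\ Z\in D]\tag{4}$$
whenever both sides are defined.

Now work under $\mathbb P'=\mathbb P[\,\cdot\mid Y\in I\cup I']$, and take $\eta=1_{I'}(Y)$. Let $\mathbb P'[Z\in D]>0$ and $\pi=\mathbb P'[\eta=1\mid Z\in D]$. The covariance of $Z$ and $\eta$ given $Z\in D$ is zero if $\pi\in\{0,1\}$. Otherwise it equals $\pi(1-\pi)$ times the right-hand side of (4) minus the left-hand side. It is thus nonnegative for every $D$, and Lemma 1 yields
$$\frac{m(I'\times J)}{m(I\times J)+m(I'\times J)}\le\frac{m(I'\times J')}{m(I\times J')+m(I'\times J')}.$$
This is (3). ∎

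To combine the pairs, it is not enough to hold the other coordinates at fixed values. For instance, the uniform law on $\{(1,1,0),(0,0,1)\}$ satisfies (1) whenever $x$ and $y$ differ in only two coordinates, but it is not MTP$_2$. We avoid the zeros by passing through longer intervals.

For $h>0$ and $z\in\mathbb Z^n$, let $Q_z=h\,(z+[0,1)^n)$. We call these boxes *cells*.

**Lemma 3.** *Let $V$ be a box containing $Q_z$ and $Q_{z'}$. If every box contained in $V$ is nonnegative, then*
$$\mu(Q_z)\,\mu(Q_{z'})\le\mu(Q_{z\wedge z'})\,\mu(Q_{z\vee z'}).$$

*Proof.* We may assume that $\mu(Q_z)\mu(Q_{z'})>0$ and that both sets
$$M=\{l:z_l>z'_l\},\qquad M'=\{l:z_l<z'_l\}$$
are nonempty. Put $\alpha=|M|$ and $\beta=|M'|$. For $l\in M\cup M'$, let $L_l<R_l$ be the $l$-th sides of the two cells, and let $H_l$ be the smallest interval containing both.

Start from $Q_{z\wedge z'}$ and consider two sequences of moves. The first replaces $L_l$ by $H_l$, one coordinate $l\in M$ at a time, and afterwards replaces $H_l$ by $R_l$, again one coordinate at a time. It has $2\alpha$ moves. The second does the same in $M'$ and has $2\beta$ moves. Let $w(a,b)$ be the mass of the box obtained after $a$ moves of the first sequence and $b$ moves of the second. Then
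$$w(0,0)=\mu(Q_{z\wedge z'}),\quad w(2\alpha,0)=\mu(Q_z),\quad w(0,2\beta)=\mu(Q_{z'}),\quad w(2\alpha,2\beta)=\mu(Q_{z\vee z'}).$$

We claim that
$$w(a+1,b)\,w(a,b+1)\le w(a,b)\,w(a+1,b+1).\tag{5}$$
The four boxes in (5) differ only in two coordinates $i\in M$ and $j\in M'$, and (5) states that a $2\times2$ determinant is nonnegative. By additivity of $\mu$, this determinant does not change if the pair of sides $(L_i,H_i)$ is replaced by $(L_i,H_i\setminus L_i)$, or the pair $(H_i,R_i)$ by $(H_i\setminus R_i,R_i)$. The same holds in coordinate $j$. After these replacements, each pair consists of two disjoint intervals in increasing order. Now condition on the event that $X\in V$ and that the other coordinates lie in the common sides of the four boxes. Lemma 2, applied to $(X_i,X_j)$, gives (5). If this event is null, both sides of (5) are zero.

Next we show that all $w(a,b)$ are positive. For $a\ge\alpha$ and $b\le\beta$ the corresponding box contains $Q_z$, and for $a\le\alpha$ and $b\ge\beta$ it contains $Q_{z'}$. So $w$ is positive in these two regions, which include the row $a=\alpha$ and the column $b=\beta$. By (5), positivity of $w(a+1,b)$ and $w(a,b+1)$ implies positivity of $w(a+1,b+1)$ and $w(a,b)$. Induction on $|a-\alpha|+|b-\beta|$ covers the remaining two regions.

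Multiply (5) over $0\le a<2\alpha$ and $0\le b<2\beta$, and cancel the common positive factors. What remains is $w(2\alpha,0)w(0,2\beta)\le w(0,0)w(2\alpha,2\beta)$. ∎

The last lemma extends the lattice inequality from nearby points to distant ones. An *$r$-path* is a finite sequence in $\mathbb Z^n$ with steps of length at most $r$.

**Lemma 4.** *Let $r\ge1$, and let $p\colon\mathbb Z^n\to[0,\infty)$ satisfy*
$$p(x)p(y)\le p(x\wedge y)p(x\vee y)\tag{6}$$
*whenever $\|x-y\|\le r$. Then (6) holds for any two points joined by an $r$-path in $\{p>0\}$.*

*Proof.* Let $C$ be a class of points joined by $r$-paths in $\{p>0\}$. If $x,y\in C$ and $\|x-y\|\le r$, then $x\wedge y$ and $x\vee y$ belong to $C$. Indeed, $p$ is positive at these points by (6), and they lie within distance $r$ of $x$. We will also use the fact that $\wedge$ and $\vee$ are $1$-Lipschitz in the maximum norm, jointly in their arguments.

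**Step 1. $C$ is a sublattice.** Let $x=x_0,\dots,x_k=y$ be an $r$-path in $C$, and put $t_{ab}=x_a\vee\dots\vee x_b$. For $a<b$, the points $t_{a,b-1}$ and $t_{a+1,b}$ are within distance $r$, and their maximum is $t_{ab}$. Induction on $b-a$ shows that every $t_{ab}$ is in $C$. Hence
$$u_a=t_{0,k-a},\qquad v_b=t_{b,k},\qquad 0\le a,b\le k,$$
are nonincreasing $r$-paths in $C$. They start at the same point and end at $x$ and $y$ respectively.

Put $w_{ab}=u_a\wedge v_b$. Then $w_{a0}=u_a$ and $w_{0b}=v_b$ are in $C$. For $a,b\ge1$, both $w_{a-1,b}$ and $w_{a,b-1}$ lie between $w_{a-1,b-1}-(r,\dots,r)$ and $w_{a-1,b-1}$. Therefore
$$\|w_{a-1,b}-w_{a,b-1}\|\le r,\qquad w_{a-1,b}\wedge w_{a,b-1}=w_{ab}.\tag{7}$$
By induction on $a+b$, every $w_{ab}$ is in $C$. In particular $x\wedge y=w_{kk}\in C$. Reversing the order gives $x\vee y\in C$.

**Step 2. The inequality.** Replace each $u_a$ and each $v_b$ by its minimum with $x\vee y$. By Step 1 we obtain nonincreasing $r$-paths in $C$, from $x\vee y$ to $x$ and to $y$. Define $w_{ab}\in C$ from the new paths, so that (7) still holds. In each coordinate, one of the two paths is now constant and equal to the common starting value. Consequently
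$$w_{a-1,b}\vee w_{a,b-1}=w_{a-1,b-1}.$$
By the assumption and (7),
$$p(w_{a-1,b})\,p(w_{a,b-1})\le p(w_{ab})\,p(w_{a-1,b-1}),\qquad 1\le a,b\le k.$$
All the factors are positive. Multiplying and cancelling gives $p(w_{k0})p(w_{0k})\le p(w_{kk})p(w_{00})$, which is (6) for $x,y$. ∎

## 4 Main results

**Theorem 5.** *For any random vector $X$ in $\mathbb R^n$ with law $\mu$, the following conditions are equivalent:*

1. *$\operatorname{cov}_A(X_i,X_j)\ge0$ for all $i\ne j$ and all boxes $A$ with $\mu(A)>0$;*
2. *for all compact $K,L\subset\mathbb R^n$,*
$$\mu(K)\,\mu(L)\le\mu(K\wedge L)\,\mu(K\vee L);\tag{8}$$
3. *$X$ is affiliated.*

This is the case $\varepsilon=\infty$ of the next theorem.

**Theorem 6.** *Let $\varepsilon\in(0,\infty]$. For any random vector $X$ in $\mathbb R^n$ with law $\mu$, the following conditions are equivalent:*

1. *$\operatorname{cov}_A(X_i,X_j)\ge0$ for all $i\ne j$ and all boxes $A$ with $\mu(A)>0$ whose sides are shorter than $\varepsilon$;*
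2. *for every $\varepsilon$-component $C$ of the support, $\mu_C$ satisfies (8) for all compact $K,L$;*
3. *for every $\varepsilon$-component $C$ of the support, $\mu_C$ is affiliated.*

*Proof.* A box with sides shorter than $\varepsilon$ meets at most one $\varepsilon$-component. Thus $\mu$ satisfies condition 1 if and only if every $\mu_C$ does. We may therefore assume that $S$ is a single component.

**1 ⇒ 2.** Replacing $K,L$ by their intersections with $S$, we may assume that they are nonempty subsets of $S$. Cover $K\cup L$ by finitely many balls with centres in $K\cup L$ and radius less than $\varepsilon$. Join the centres by finitely many chains in $S$ with steps shorter than $\varepsilon$. This gives a finite number $\delta<\varepsilon$ such that any two points of $K\cup L$ are joined by a chain in $S$ with steps at most $\delta$.

Choose $h>0$ with $\delta+2h<\varepsilon$, and put
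$$p(z)=\mu(Q_z),\qquad r=\lfloor\delta/h\rfloor+1.$$
If $\|z-z'\|\le r$, the smallest box containing $Q_z$ and $Q_{z'}$ has sides at most $(r+1)h\le\delta+2h$. By Lemma 3, the function $p$ satisfies the assumption of Lemma 4.

Let $K_h$ be the finite set of those $z$ for which $p(z)>0$ and $Q_z$ meets $K$, and define $L_h$ likewise. Every point of $S$ lies in the closure of a cell of positive mass. If two points within distance $\delta$ lie in the closures of $Q_z$ and $Q_{z'}$, then $\|z-z'\|\le r$. Hence any two points of $K_h\cup L_h$ are joined by an $r$-path in $\{p>0\}$, and they satisfy (6) by Lemma 4.

Apply the four functions theorem to $p1_{K_h},\ p1_{L_h},\ p,\ p$, on a finite box of $\mathbb Z^n$ containing $K_h\cup L_h$. We obtain
$$\mu(K)\mu(L)\le p(K_h)\,p(L_h)\le p(K_h\wedge L_h)\,p(K_h\vee L_h).$$
If $x\in K\cap Q_z$ and $y\in L\cap Q_{z'}$, then $x\wedge y\in Q_{z\wedge z'}$. So the cells indexed by $K_h\wedge L_h$ lie in the closed $h$-neighbourhood of the compact set $K\wedge L$. The same holds for $\vee$. Letting $h\to0$ gives (8).

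**2 ⇒ 3.** Let $\Lambda$ be a Borel sublattice with $\mu(\Lambda)>0$, and let $F,G$ be increasing Borel sets. For compact $K\subset F\cap\Lambda$ and $L\subset G\cap\Lambda$, we have $K\wedge L\subset\Lambda$ and $K\vee L\subset F\cap G\cap\Lambda$. By (8) and inner regularity,
$$\mu(F\cap\Lambda)\,\mu(G\cap\Lambda)\le\mu(\Lambda)\,\mu(F\cap G\cap\Lambda).$$
Take $F=\{\varphi>s\}$ and $G=\{\psi>t\}$, and integrate in $s$ and $t$. This gives $\operatorname{cov}(\varphi(X),\psi(X)\mid X\in\Lambda)\ge0$ for bounded nondecreasing Borel $\varphi,\psi$.

**3 ⇒ 1.** A box is a sublattice, and on it each coordinate agrees with a bounded nondecreasing function. ∎

On an unbounded support, a condition that holds near every point need not hold at any uniform scale $\varepsilon$. The next theorem covers this situation.

**Theorem 7.** *Suppose that the support $S$ of $X$ is connected. Then $X$ is affiliated if and only if each point of $S$ has a neighbourhood in which every box is nonnegative.*

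*Proof.* Necessity follows from Theorem 5. For sufficiency, let $V_k=(-k,k)^n$ and $\mu_k=\mu(\,\cdot\mid V_k)$, for $k$ large. The support $S_k$ of $\mu_k$ is the closure of $S\cap V_k$, and is compact. By the Lebesgue number lemma, there is $\varepsilon_k>0$ such that every box meeting $S_k$ with sides shorter than $\varepsilon_k$ lies in one of the given neighbourhoods. The intersection of a box with $V_k$ is again a box. Hence $\mu_k$ satisfies condition 1 of Theorem 6 with $\varepsilon=\varepsilon_k$.

Each $\varepsilon_k$-component $C$ of $S_k$ is a sublattice. To see this, apply (8) for the law $(\mu_k)_C$ to small closed cubes around $x,y\in C$. Every neighbourhood of $x\wedge y$ and of $x\vee y$ then has positive mass, so both points belong to $C$.

It remains to show that $S_k$ has only one component. Below, a *continuum* is a compact connected set.

**Step 1.** *If a continuum $\Gamma\subset S$ contains $x$ and $y$, then so does a continuum in $S$ lying in the box with corners $x\wedge y$ and $x\vee y$.*

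Choose $k$ with $\Gamma\subset V_k$. Then $\Gamma$ lies in a single $\varepsilon_k$-component $C$ of $S_k$. The map
$$z\mapsto\big(z\vee(x\wedge y)\big)\wedge(x\vee y)$$
is continuous, fixes $x$ and $y$, and takes values in the required box. It maps $C$ into $C\subset S$, because $C$ is a sublattice. The image of $\Gamma$ is the continuum we need.

**Step 2.** *Any two points $x,y\in S$ lie in a continuum in $S$.*

Suppose not. Put $T_k=S\cap[-k,k]^n$, and choose $k_0$ with $x,y\in T_{k_0}$. By the cut wire theorem, $T_{k_0}$ is the union of disjoint closed sets $F_{k_0}\ni x$ and $G_{k_0}\ni y$.

Assume that $T_k$ has been split into disjoint closed sets $F_k$ and $G_k$. No connected subset of $T_{k+1}$ meets both. Otherwise its closure would be a continuum in $S$, and Step 1 would give a continuum inside $T_k$ meeting both sets. The cut wire theorem therefore splits $T_{k+1}$ into disjoint closed sets $F_{k+1}\supset F_k$ and $G_{k+1}\supset G_k$.

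The sets $F=\bigcup F_k$ and $G=\bigcup G_k$ are nonempty and partition $S$. They are closed, since $F\cap T_k=F_k$ and $G\cap T_k=G_k$. This contradicts the connectedness of $S$.

**Step 3.** By Steps 1 and 2, any two points of $S\cap V_k$ lie in a continuum contained in $S\cap V_k$. Hence $S_k$ is connected, and $\mu_k$ is affiliated by Theorem 6. Every box is contained in some $V_k$, so every box is nonnegative for $\mu$. Theorem 5 completes the proof. ∎

We can now answer the question of [17] about local uncorrelation.

**Corollary 8.** *Let $X$ be any random vector in $\mathbb R^n$.*

(a) *For $\varepsilon\in(0,\infty]$, the conditional covariances of distinct coordinates vanish on all boxes of positive probability with sides shorter than $\varepsilon$ if and only if $\mu_C$ is a product measure for every $\varepsilon$-component $C$.*

(b) *If the support is connected, and each of its points has a neighbourhood in which these covariances vanish on all boxes of positive probability, then $X_1,\dots,X_n$ are mutually independent.*

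*Proof.* In (a), sufficiency holds because a box with sides shorter than $\varepsilon$ meets at most one component.

Vanishing of the covariances is preserved when a coordinate changes sign. In case (a) work under $\mu_C$, and in case (b) under $\mu$. By Theorem 6 or 7, both $X$ and the vector obtained by changing the sign of $X_i$ are affiliated. The covariance of
$$1_{\{X_i>t_i\}}\qquad\text{and}\qquad\prod_{j\ne i}1_{\{X_j>t_j\}}$$
is then both nonnegative and nonpositive, for all $t\in\mathbb R^n$. Hence each coordinate is independent of the vector formed by the others, which gives mutual independence. ∎

For $\varepsilon=\infty$, part (a) is the bounded-box characterization of [10, 17]. Part (b) extends the local theorem of [17] to every dimension and replaces its assumption of a rectangular support by connectedness.

## 5 Discussion and examples

Theorem 5 also compares two laws. The inequality in the next corollary is the measure form of Holley's condition [9], also known as the multivariate likelihood ratio order [12]. For affiliated laws, it can be checked using truncated means alone.

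**Corollary 9.** *Let $\mu$ and $\nu$ be affiliated laws on $\mathbb R^n$. The inequalities*
$$E_\mu[X_i\mid X\in A]\le E_\nu[X_i\mid X\in A],\qquad i=1,\dots,n,$$
*hold for all boxes with $\mu(A)\nu(A)>0$ if and only if*
$$\mu(K)\,\nu(L)\le\mu(K\wedge L)\,\nu(K\vee L)$$
*for all compact $K,L$. In this case $\nu$ stochastically dominates $\mu$.*

*Proof.* Suppose that the means are ordered. Let $Z$ be uniform on $\{0,1\}$, and let $X$ have law $\mu$ given $Z=0$ and law $\nu$ given $Z=1$. Condition $(X,Z)$ on a box $A\times I$ of positive probability. If $Z$ is then constant, the box is nonnegative by the affiliation of $\mu$ and $\nu$. Otherwise let $\pi$ be the conditional probability of $Z=1$, and let $d_i\ge0$ be the difference of the two means of $X_i$ on $A$. The conditional covariances are
$$\operatorname{cov}(X_i,Z)=\pi(1-\pi)d_i,$$
$$\operatorname{cov}(X_i,X_j)=(1-\pi)\operatorname{cov}^\mu_A(X_i,X_j)+\pi\operatorname{cov}^\nu_A(X_i,X_j)+\pi(1-\pi)d_id_j .$$
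They are nonnegative. Apply Theorem 5 in $\mathbb R^{n+1}$ to $K\times\{0\}$ and $L\times\{1\}$.

Conversely, let $A$ be a box or $\mathbb R^n$, and let $F$ be an increasing Borel set. Taking compact $K\subset F\cap A$ and $L\subset A$ gives $\mu(F\cap A)\nu(A)\le\mu(A)\nu(F\cap A)$. This implies both the order of the means and the stochastic domination. ∎

**Remark 1 (A test of affiliation).** Affiliation is preserved by increasing homeomorphisms of the coordinates, so we may transform the data to $(0,1)^n$. Let $T(\mu)$ be the infimum of $c_{ij}(A)$ over all $i\neq j$ and all boxes. By Theorem 5, $T(\mu)=0$ if $\mu$ is affiliated, and $T(\mu)<0$ otherwise.

Let $\hat\mu_N$ be the empirical law of $N$ independent observations, and let $D_N=\sup_A|\hat\mu_N(A)-\mu(A)|$. Writing $x_i=\int_0^11_{\{x_i>t\}}\,dt$ expresses each of the four factors in $c_{ij}$ as an average of probabilities of boxes. Hence $|T(\hat\mu_N)-T(\mu)|\le4D_N$. Boxes cut out at most $(N+1)^{2n}$ subsets of $N$ points, so the Vapnik–Chervonenkis inequality [4, Theorem 12.5] gives
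$$\mathbb P[D_N>t]\le8(N+1)^{2n}e^{-Nt^2/32}.$$
Choose $t_N$ so that the right-hand side equals $\alpha\in(0,1)$, and reject affiliation when $T(\hat\mu_N)<-4t_N$. This test has level $\alpha$ for every $N$ and every affiliated law. Its power tends to one against every fixed law that is not affiliated. We make no claim about its efficiency.

In [17], under moment assumptions, independence can also be detected by half-lines. This part of the theory does not carry over to inequalities.

**Example 1 (Half-lines).** Let $X\in\{0,1\}$ and $Y\in\{0,1,2,3\}$ have the probability table
$$\frac1{24}\begin{pmatrix}8&1&2&1\\1&2&1&8\end{pmatrix}.$$
Given $Y\le1$, $Y\le2$ and $Y\le3$, the means of $Y$ in the two rows are respectively
$$\left(\tfrac19,\tfrac23\right),\qquad\left(\tfrac5{11},1\right),\qquad\left(\tfrac23,\tfrac73\right).$$
The second mean is always the larger. By the symmetry $(x,y)\mapsto(1-x,3-y)$, the same is true for the upper tails of $Y$. So the conditional covariance is nonnegative on every quadrant of positive probability, in all four orientations. On $[0,1]\times[1,2]$, however, the correlation is $-1/3$, and $(X,Y)$ is not affiliated.

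**Example 2 (Gaps and exceptional points).** For $d\ge0$, let $(X,Y)$ be uniform on
$$\big([0,1]\times[1+d,2+d]\big)\ \cup\ \big([1+d,2+d]\times[0,1]\big).$$
Its covariance is $-(1+d)^2/4$, so it is not affiliated. If $d>0$, the conditional covariance vanishes on every box with sides shorter than $d$. Thus connectedness cannot be omitted from Theorem 7, and Theorem 6 shows that gaps are the only obstruction at a uniform scale. If $d=0$, the support is connected, and the condition of Theorem 7 holds at every point except $(1,1)$. So that condition cannot be weakened from every point of the support to almost every point.

## References

[1] R. Ahlswede, D. E. Daykin, An inequality for the weights of two families of sets, their unions and intersections, *Z. Wahrsch. Verw. Gebiete* 43 (1978), 183–185.

[2] H. W. Block, T. H. Savits, M. Shaked, Some concepts of negative dependence, *Ann. Probab.* 10 (1982), 765–772.

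[3] A. Colangelo, A. Müller, M. Scarsini, Positive dependence and weak convergence, *J. Appl. Probab.* 43 (2006), 48–59.

[4] L. Devroye, L. Györfi, G. Lugosi, *A Probabilistic Theory of Pattern Recognition*, Springer, 1996.

[5] S. Fallat, S. Lauritzen, K. Sadeghi, C. Uhler, N. Wermuth, P. Zwiernik, Total positivity in Markov structures, *Ann. Statist.* 45 (2017), 1152–1184.

[6] C. M. Fortuin, P. W. Kasteleyn, J. Ginibre, Correlation inequalities on some partially ordered sets, *Comm. Math. Phys.* 22 (1971), 89–103.

[7] S. Fuchs, Y. Wang, An MTP$_2$ property for conditional distributions, arXiv:2607.24394 (2026).

[8] P. W. Holland, Y. J. Wang, Dependence function for continuous bivariate densities, *Comm. Statist. Theory Methods* 16 (1987), 863–876.

[9] R. Holley, Remarks on the FKG inequalities, *Comm. Math. Phys.* 36 (1974), 227–231.

[10] P. Jaworski, D. Jelito, M. Pitera, A note on the equivalence between the conditional uncorrelation and the independence of random variables, *Electron. J. Stat.* 18 (2024), 653–673.

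[11] M. C. Jones, The local dependence function, *Biometrika* 83 (1996), 899–904.

[12] S. Karlin, Y. Rinott, Classes of orderings of measures and related correlation inequalities. I. Multivariate totally positive distributions, *J. Multivariate Anal.* 10 (1980), 467–498.

[13] J. H. B. Kemperman, On the FKG-inequality for measures on a partially ordered space, *Indag. Math.* 39 (1977), 313–331.

[14] P. R. Milgrom, R. J. Weber, A theory of auctions and competitive bidding, *Econometrica* 50 (1982), 1089–1122.

[15] S. B. Nadler, Jr., *Continuum Theory: An Introduction*, Marcel Dekker, 1992.

[16] J. Navarro, F. Belzunce, J. M. Ruiz, New stochastic orders based on double truncation, *Probab. Engrg. Inform. Sci.* 11 (1997), 395–402.

[17] D. Tarłowski, Conditional uncorrelation equals independence, arXiv:2406.01849 (2024).
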